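\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\gap}{\textup{\texttt{KKT-gap}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Dimension-Free Random-Subspace Methods for Constrained Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of function values needed to find approximate KKT points when the objective and the constraints are nonconvex black boxes. Zhang and Zardini proved an $O(\sqrt{n/(dT)})$ rate for $T$ steps of SQP in random $d$-dimensional subspaces of $\R^n$. Their proof assumes exact directional derivatives and a condition on $d$ which, as we show, can force $d=\Omega(n)$. For an elastic variant that uses finite differences we prove the high-probability rate $O(\sqrt{(\kappa+d)/((d-k+1)T)})$ for every $d\ge k$. Here $k-1$ bounds the number of nearly active constraints, and $\kappa\le n$ is the effective dimension of the curvature. The threshold $d\ge k$ is sharp. A second method reuses its subspace and finds an $\eps$-KKT point with $O(\kappa\eps^{-2}+m\eps^{-5/3})$ evaluations, where $m$ is the number of functions. This bound does not involve $n$, and its leading term is optimal among all randomized algorithms.
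\end{abstract}

\section{Introduction}
This paper concerns the cost of finding an approximate KKT point of
\[
\textstyle\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\ g(x)\le0,
\]
when the $m$ scalar functions involved are smooth, possibly nonconvex, and known only through their values.

The general bounds for this task are proportional to $n$. A zeroth-order augmented Lagrangian method needs $\widetilde O(n\eps^{-3})$ evaluations under a regularity condition \cite{li}. Block descent--ascent needs $O(1)$ evaluations per step and $O(n\eps^{-4})$ in total for a min--max reformulation \cite{jin}. Full finite-difference Jacobians give $O(n\eps^{-2})$ for composite problems such as exact penalty functions \cite{trfd}. The factor $n$ cannot be removed for all smooth functions \cite{xia}. Without constraints, however, it can be replaced by an effective dimension $\kappa\le n$ that measures the trace of the curvature \cite{yue,malladi}, and $\Theta(\kappa\eps^{-2})$ is then the optimal cost \cite{peng}. These arguments rely on the gradient being small near a solution, which is false at a constrained solution.

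Zhang and Zardini \cite{zz} introduced ZO-RS-SQP, which solves a sequential quadratic programming (SQP) subproblem in a random $d$-dimensional subspace. The subspace is redrawn until the subproblem is feasible with bounded multipliers. Their Theorem~4 bounds the averaged KKT gap by $O(\sqrt{n/(dT)})$ with probability $1-\delta$, provided that for some $\rho\in(0,1)$
\begin{equation}\label{eq:old}
d\ge\frac{32}{\rho^2}\Big[m\log\frac{12n}{\rho m}+\log\frac{T}{\delta p_{\rm acc}}\Big].
\end{equation}
The acceptance probability $p_{\rm acc}$ is only shown to be positive, and the finite-difference error is left open. In Section~\ref{sec:ex} we give a problem with one constraint on which \eqref{eq:old} forces $d>n/48$.

Two questions follow. How small can the subspace be? Can random subspaces lower the total number of evaluations under black-box constraints? We give three results.

First, an elastic form of ZO-RS-SQP, with finite differences and no rejection, has averaged gap
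\[
O\Big(\sqrt{\tfrac{\kappa+d}{(d-k+1)T}}\Big)\qquad\text{for every }d\ge k,
\]
where $k\le m$ is one plus the number of nearly active constraints (Theorem~\ref{thm:rate}). The condition on $d$ involves none of $n$, $T$, $\delta$, $p_{\rm acc}$. The value $\kappa=n$ is always admissible, so no low-dimensional structure is needed for this improvement of \eqref{eq:old}.

Second, a method that keeps its subspace for many iterations uses six evaluations per iteration on average and
\[
O\big(\kappa\,\eps^{-2}+\min\{m,n\}\,\eps^{-5/3}\big)
\]
in total (Theorem~\ref{thm:main}). To our knowledge, these are the first bounds for nonconvex black-box constraints in which an effective dimension replaces $n$.

Third, the threshold $d\ge k$ is sharp for the first method, and the term $\kappa\eps^{-2}$ is necessary for every method (Section~\ref{sec:ex}). We do not claim that the term of order $\eps^{-5/3}$ is optimal.

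Besides \cite{zz}, the closest work is that of Peng, Tang and Jia \cite{peng} on the unconstrained case, whose hard instance we reuse. Random subspaces or directions have also been combined with active constraint gradients \cite{nozawa}, known linear constraints \cite{gratton}, and known convex sets \cite{clarsta}. Several of our tools are classical. The elastic subproblem is Fletcher's S$\ell_1$QP \cite{fletcher}, whose full-space complexity is studied in \cite{cgt}. The second method draws on three-point search \cite{stp}, barrier scaling \cite{nn}, Gaussian sampling by perturbed least squares \cite{py}, and lazy derivative updates \cite{lazy}.

\section{Preliminaries}
Let $h$ and $g$ have $m_e$ and $m_i$ components, with $m=m_e+m_i+1\ge2$ and $n\ge2$. Unmarked norms are Euclidean or spectral, and $\|s\|_Q^2=s^\top Qs$. The letter $C$ denotes absolute constants. For $\mu\ge0$, as in \cite{zz},
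\begin{align*}
\gap(x;\lambda,\mu)=\max\big\{&\|\nabla f+J_h^\top\lambda+J_g^\top\mu\|,\ \|h\|_\infty,\\
&\|[g]_+\|_\infty,\ \|\mu\odot g\|_\infty\big\},
\end{align*}
with all functions evaluated at $x$. Its infimum over $\lambda$ and $\mu\ge0$ is denoted by $\gap_*(x)$.

\subsection{The Merit Function and Its Multipliers}
Fix a penalty parameter $\tau$. Let $F=(F_0,\dots,F_{m-1})=(f,\tau h,\tau g)$, with Jacobian $J$. One \emph{evaluation} returns $F(x)$. Put
\[
\textstyle Y=\prod_jY_j=\{1\}\times[-1,1]^{m_e}\times[0,1]^{m_i},
\]
$\phi_j(u)=\max_{y\in Y_j}yu$, and $\phi(v)=\sum_j\phi_j(v_j)$. Then $\phi$ is $1$-Lipschitz for $\|\cdot\|_1$, and
\[
\Phi:=\phi\circ F=f+\tau\|h\|_1+\tau\|[g]_+\|_1
\]
is the merit function of \cite{zz}. We identify $y\in Y$ with multipliers through $y=(1,\lambda/\tau,\mu/\tau)$, so that $J^\top y$ is the gradient of the Lagrangian. Define
\begin{align*}
\Gamma_j(x,y)&=\phi_j(F_j(x))-y_jF_j(x)\ge0,\qquad\textstyle\Gamma=\sum_j\Gamma_j,\\
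\Psi(x,y)&=\textstyle\max\{\|J(x)^\top y\|,\ \max_j\Gamma_j(x,y)\}.
\end{align*}

\subsection{Two-Point Estimation}
For a radius $r>0$ and $z\in\R^n$, let
\[
\mathsf D_r(x;z)=\frac{F(x+rz)-F(x-rz)}{2r}.
\]
For $G\in\R^{n\times d}$, the matrix $\mathsf D_r(x;G)\in\R^{m\times d}$ is formed column by column. It estimates $J(x)G$ and costs $2d$ evaluations.

\section{Elastic and Lazy Random-Subspace Methods}
\subsection{Elastic Random-Subspace SQP}
At $x_t$ we draw a Gaussian matrix $G_t$, form $\widehat A_t=\mathsf D_r(x_t;G_t)$, and solve
\begin{equation}\label{eq:sub}
\textstyle\min_{\alpha\in\R^d}\ \phi(F(x_t)+\widehat A_t\alpha)+\frac L2\|\alpha\|^2 .
\end{equation}
With slack variables, this is a quadratic program that is always feasible. Its solution $\alpha$ has a multiplier $y\in Y$ with
\begin{equation}\label{eq:kkt}
\begin{gathered}
\widehat A_t^\top y+L\alpha=0,\\
y^\top(F(x_t)+\widehat A_t\alpha)=\phi(F(x_t)+\widehat A_t\alpha).
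\end{gathered}
\end{equation}
Let $\pi=\Phi(x_t)-\phi(F(x_t)+\widehat A_t\alpha)$. We double $L$ until
\begin{equation}\label{eq:test}
\Phi(x_t)-\Phi(x_t+G_t\alpha)\ge\pi/2-Ldr^2/16.
\end{equation}

\begin{algorithm}[htbp]
\caption{Elastic ZO-RS-SQP}\label{alg:el}
\KwIn{$x_0$, $d$, $r$, $L_{\min}>0$, $T$}
\For{$t=0,\dots,T-1$}{
Draw $G_t\in\R^{n\times d}$ with i.i.d.\ $\mathcal N(0,1)$ entries and set $\widehat A_t=\mathsf D_r(x_t;G_t)$\;
Solve \eqref{eq:sub} for $L=L_{\min},2L_{\min},4L_{\min},\dots$ until \eqref{eq:test} holds; call the result $(L_t,\alpha_t,y_t)$\;
Let $x_{t+1}$ minimize $\Phi$ over $\{x_t,\,x_t+G_t\alpha_t\}$\;}
\end{algorithm}

\subsection{Smoothed Merit Function and Subspace Reuse}
The second method explores one new direction per iteration. An older subspace is used only to correct the effect of that direction on the constraints. For an accuracy $\eps>0$, set
\begin{align*}
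\Phi_\eps(x)&=\textstyle\sum_j\psi_j(F_j(x)),\\
\psi_j(u)&=\phi_j(u)-\tfrac12|Y_j|\,\eps\log(1+|u|/\eps),
\end{align*}
where $|Y_j|\in\{0,1,2\}$ is the length of $Y_j$. Let $W(x)$ be diagonal with entries $w_0=0$ and $w_j=\eps/(\eps+|F_j(x)|)$ for $j\ge1$.

Let $G$ and $\widehat A=\mathsf D_r(\bar x;G)$ come from an earlier point $\bar x$. At the current point $x$, draw independent $z\sim\mathcal N(0,I_n)$ and $\zeta\sim\mathcal N(0,I_m)$, and set $\hat b=\mathsf D_r(x;z)$. The search direction is $p=z+G\beta$, where $\beta$ solves
\begin{equation}\label{eq:dir}
\textstyle\min_\beta\ \|W(x)(\hat b+\widehat A\beta)-\nu\zeta\|^2+\nu^2\|\beta\|^2 .
\end{equation}
The perturbation $\zeta$ makes the variance of $\nabla\Phi_\eps(x)^\top p$ control a KKT residual at $x$, even though $\widehat A$ is out of date (Lemma~\ref{lem:dir}).

\begin{algorithm}[htbp]
\caption{Lazy random-subspace method}\label{alg:lazy}
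\KwIn{$x_0$, level $\bar\Phi$, $\eps$, $\nu$, $\eta$, $r$, $D$, $D'$, $N_{\rm ep}$, $N_{\rm out}$}
$t\gets0$\;
\For{each of $N_{\rm ep}$ epochs}{
Draw $G\in\R^{n\times D}$ with i.i.d.\ $\mathcal N(0,1/D)$ entries; set $\bar x=x_t$ and $\widehat A=\mathsf D_r(\bar x;G)$\;
\For{$D$ iterations}{
Compute $p_t$ at $x_t$ from \eqref{eq:dir}\;
Among the points $x_t$, $x_t\pm\eta p_t$ with $\Phi\le\bar\Phi$, let $x_{t+1}$ minimize $\Phi_\eps$\;
$t\gets t+1$\;}}
Sample $N_{\rm out}$ points independently and uniformly from $x_0,\dots,x_{t-1}$\;
For each sampled $x$, draw a new $G'\in\R^{n\times D'}$ with i.i.d.\ $\mathcal N(0,1/D')$ entries, and let $\widehat\Psi(x,\cdot)$ be $\Psi(x,\cdot)$ with $J(x)$ replaced by $\mathsf D_r(x;G')$\;
\KwOut{a sampled $\hat x$ and a $\hat y\in Y$ minimizing $\widehat\Psi$}
\end{algorithm}

\section{Convergence Analysis}
Fix $\bar\Phi\ge\Phi(x_0)$ and let $\mathcal L=\{x:\Phi(x)\le\bar\Phi\}$. Both methods keep their iterates in $\mathcal L$. The following assumptions hold throughout this section and the appendix.

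\begin{assumption}[Smoothness]\label{as:s}
$F$ is continuously differentiable. There are $\ell>0$, $\kappa\in[1,n]$ and $Q\succeq0$, with $\|Q\|\le\ell$ and $\operatorname{tr}Q\le\ell\kappa$, such that for all $x,x',s\in\R^n$
\[
\|(J(x)-J(x'))s\|_1\le\|x-x'\|_Q\|s\|_Q .
\]
\end{assumption}

The algorithms do not know $Q$. If the gradients are Lipschitz, the assumption holds with $Q=\ell I$, $\kappa=n$, and $\ell$ the sum of the Lipschitz constants of the $\nabla F_j$. This $\ell$ is $2C_\Phi$ in the notation of \cite{zz}. We impose smoothness globally, whereas \cite{zz} states it near $\mathcal L$ and applies it along entire steps.

If $-Q_j\preceq\nabla^2F_j\preceq Q_j$, then $Q=\sum_jQ_j$ works by Cauchy--Schwarz. In particular, affine functions contribute nothing. For example, if each $F_j$ is affine plus a function of $Mx$ with Lipschitz gradient, one may take $\kappa=\|M\|_F^2/\|M\|^2$.

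\begin{assumption}[Boundedness]\label{as:b}
There are positive constants with $\bar\Phi-\inf\Phi\le\Delta$ and, on $\mathcal L$, $\|\nabla f\|\le H_f$, $\|\nabla h_i\|\le H_h$, $\|\nabla g_i\|\le H_g$, and $|F_j|\le B$ for $j\ge1$.
\end{assumption}

\begin{assumption}[Uniform MFCQ]\label{as:cq}
There are $\sigma,\gamma>0$, $R\ge0$ and $a_0\in(0,\infty]$ with the following property. At each $x\in\mathcal L$, $\|J_h^\top\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$, and some $v$ with $\|v\|\le R$ satisfies $J_hv=0$ and $\nabla g_i^\top v\le-\gamma$ whenever $g_i\ge-a_0$. Moreover,
\[
\tau\ge\max\Big\{2,\ \frac{4H_fR}{\gamma},\ \frac{4H_f}{\sigma}\Big(1+\frac{H_gR}{\gamma}\Big)\Big\}.
\]
\end{assumption}

Assumption~\ref{as:b} holds when $\mathcal L$ is compact, and $a_0=\infty$ gives the constraint qualification of \cite{zz}. We write $H=\tau\max\{H_h,H_g\}$ and
\[
\eps_0=\frac{H_f}{1+mH_g/a_0},\qquad C_0=\max\{1,B/\eps_0\}.
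\]

\begin{definition}[Active dimension]\label{def:k}
For $a\in(0,\infty]$, let
\[
k_a=\min\Big\{n,\ 1+\max_{x\in\mathcal L}\#\{j\ge1:|F_j(x)|\le a\}\Big\}.
\]
Let $Y_a(x)$ be the set of $y\in Y$ with $\Gamma_j(x,y)=0$ whenever $|F_j(x)|>a$.
\end{definition}

Only the coordinates $j\ge1$ with $|F_j(x)|\le a$ vary over $Y_a(x)$. Hence $J(x)^\top Y_a(x)$ lies in the range of some $V(x)\in\R^{n\times k_a}$ with orthonormal columns. For $a=\infty$ we have $k_a=\min\{m,n\}$ and $Y_a(x)=Y$, and this range contains every row of $J(x)$.

\subsection{Residual Bounds}
The next result takes the place of the acceptance test in \cite{zz}.

\begin{theorem}[From the merit function to the KKT gap]\label{thm:res}
For $x\in\mathcal L$ and $y\in Y$, $\gap(x;y)\le C_0\Psi(x,y)$. If $\Psi(x,y)\le\eps_0$, then $\gap(x;y)\le\Psi(x,y)$.
\end{theorem}
\begin{proof}
The first entry of the gap is at most $\Psi$ and the others are at most $B$. This settles the case $\Psi>\eps_0$.

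Let $\Psi\le\eps_0$ and $I=\{i:g_i\ge-a_0\}$. If $g_i\le0$, the corresponding $\Gamma_j$ equals $\mu_i|g_i|$. Thus $\mu_i\le\Psi/a_0$ for $i\notin I$, and
\[
\textstyle\|\nabla f+J_h^\top\lambda+\sum_{i\in I}\mu_i\nabla g_i\|\le(1+mH_g/a_0)\Psi\le H_f.
\]
Taking the inner product with $v$ gives $\gamma\sum_{i\in I}\mu_i\le2H_fR$. It follows that $\sigma\|\lambda\|\le2H_f(1+H_gR/\gamma)$. So $\|\lambda\|_\infty\le\tau/2$, and $\mu_i\le\tau/2$ for $i\in I$. Since $\tau\ge2$, we get $|h_i|\le\tau|h_i|-\lambda_ih_i\le\Psi$. For $g_i>0$ we get $\max\{g_i,\mu_ig_i\}\le(\tau-\mu_i)g_i\le\Psi$.
\end{proof}

\subsection{Descent of the Merit Function}
Integrating Assumption~\ref{as:s} gives
\begin{equation}\label{eq:taylor}
\|F(x+s)-F(x)-J(x)s\|_1\le\tfrac12\|s\|_Q^2,
\end{equation}
and so $\|\mathsf D_r(x;z)-J(x)z\|_1\le\frac r2\|z\|_Q^2$. Let $G$ have $d$ columns, and put $S=\|Q^{1/2}G\|^2$ and $E=\mathsf D_r(x;G)-J(x)G$. Summing over the columns and then using duality, we obtain for all $\alpha$ and all $y\in Y$
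\begin{equation}\label{eq:fd}
\|E\alpha\|_1\le\tfrac r2\sqrt d\,S\|\alpha\|,\qquad\|E^\top y\|\le\tfrac r2\sqrt d\,S.
\end{equation}

\begin{theorem}[One step of Algorithm~\ref{alg:el}]\label{thm:step}
Let
\begin{align*}
\bar L_t&=L_{\min}+4\|Q^{1/2}G_t\|^2,\\
\xi_t&=\Phi(x_t)-\Phi(x_{t+1})+dr^2\bar L_t .
\end{align*}
For every $G_t$, the doubling stops with $L_t\le\bar L_t$, and
\[
\Gamma(x_t,y_t)\le2\xi_t,\qquad\|G_t^\top J(x_t)^\top y_t\|^2\le4\bar L_t\xi_t .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:kkt}, $\pi=\Gamma(x_t,y)+L\|\alpha\|^2$. Let $S=\|Q^{1/2}G_t\|^2$. If $L\ge2S$, then by \eqref{eq:taylor} and \eqref{eq:fd} the true decrease differs from $\pi$ by at most
\[
\tfrac L4\big(r\sqrt d\|\alpha\|+\|\alpha\|^2\big)\le\tfrac L2\|\alpha\|^2+\tfrac{Ldr^2}{16}\le\tfrac\pi2+\tfrac{Ldr^2}{16}.
\]
So \eqref{eq:test} holds for such $L$, and $L_t\le\bar L_t$.

At $L=L_t$, \eqref{eq:test} yields
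\[
\pi\le2(\Phi(x_t)-\Phi(x_{t+1}))+dr^2\bar L_t/8,
\]
which proves the first bound. Also $\|\widehat A_t^\top y_t\|^2=L_t^2\|\alpha_t\|^2\le\bar L_t\pi$. With \eqref{eq:fd} and $S\le\bar L_t/4$,
\[
\|G_t^\top J(x_t)^\top y_t\|^2\le2\bar L_t\pi+dr^2\bar L_t^2/32\le4\bar L_t\xi_t.\qedhere
\]
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}[Rate down to the threshold dimension]\label{thm:rate}
Let $a\in(0,\infty]$, $d\ge k:=k_a$, $\ell_d=\ell(\kappa+d)$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:el} with $L_{\min}\le\ell_d$ and $r^2\le\Delta/(d\ell_dT)$.

(i) With probability at least $1-\delta$,
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\gap_*(x_t)\le{}&CC_0\sqrt{\frac{\ell\Delta(\kappa+d)}{(d-k+1)T}}\\
&+C\,\frac{C_0C_a\Delta+b\log(1/\delta)}{T},
\end{align*}
where $C_a=1+\frac Ha\sqrt{d+\log m}$ and $b=\max\{H_f,B\}$.

(ii) If $a=\infty$ and $d\ge2k+2$, the same holds for $\gap(x_t;y_t)$ with the computed multipliers $y_t$, and with $b=\max\{H_f+mH,B\}$.
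\end{theorem}
\begin{proof}
Condition on the history before $G_t$ is drawn. Write $J=J(x_t)$, $V=V(x_t)$, $\Omega=V^\top G_t$ and $q=d-k+1$. Almost surely $\Omega$ has rank $k$. Lemma~\ref{lem:g}(a) gives $\E\bar L_t^2\le C\ell_d^2$.

(i) We control a single direction fixed before $G_t$ is drawn, instead of a whole subspace. Let
\[
\rho_t=\min_{y\in Y_a(x_t)}\{\|J^\top y\|+\Gamma(x_t,y)\}.
\]
Theorem~\ref{thm:res} gives $\gap_*(x_t)\le C_0\rho_t$. On $Y_a(x_t)$ we have $\|J^\top y\|=\max_{\|u\|\le1}u^\top V^\top J^\top y$, and $\Gamma$ is affine in $y$. By the minimax theorem there is a $u$ with $\|u\|\le1$, depending only on $x_t$, such that for all $y\in Y_a(x_t)$
\begin{equation}\label{eq:transfer}
\rho_t-\Gamma(x_t,y)\le u^\top V^\top J^\top y=\langle\Omega^\dagger u,G_t^\top J^\top y\rangle .
\end{equation}
The equality uses $J^\top y=VV^\top J^\top y$ and $\Omega\Omega^\dagger=I$.

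Obtain $y'\in Y_a(x_t)$ from $y_t$ by resetting the coordinates with $|F_j(x_t)|>a$. For these, $\Gamma_j(x_t,y_t)=|y'_j-y_{t,j}||F_j(x_t)|$. So $\Gamma(x_t,y')\le2\xi_t$ and $\|y'-y_t\|_1\le2\xi_t/a$. With $N_t=\max_{j\ge1}\|G_t^\top\nabla F_j(x_t)\|$, Theorem~\ref{thm:step} and \eqref{eq:transfer} at $y'$ give
\[
\rho_t\le2\xi_t+2\|\Omega^\dagger u\|\Big(\sqrt{\bar L_t\xi_t}+N_t\xi_t/a\Big).
\]

Let $\mathcal E_t$ be the event that $\|\Omega^\dagger u\|^2\le44/q$, $\bar L_t\le C\ell_d$ and $N_t\le CH\sqrt{d+\log m}$. The first condition fails with probability at most $1/4$ by Lemma~\ref{lem:g}(c). For large $C$, each of the others fails with probability at most $1/8$, by Lemma~\ref{lem:g}(a) and a union bound over $j$. So $\mathcal E_t$ has conditional probability at least $1/2$, and on it
\[
\rho_t\le C\big(\sqrt{\ell_d\xi_t/q}+C_a\xi_t\big).
\]
Telescoping and the choice of $r$ give $\sum_t\mathbf 1_{\mathcal E_t}\xi_t\le C\Delta$. By Cauchy--Schwarz, the variables $X_t=\mathbf 1_{\mathcal E_t}\gap_*(x_t)$ always satisfy
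\[
\textstyle\sum_tX_t\le CC_0\big(\sqrt{\ell_d\Delta T/q}+C_a\Delta\big).
\]
Zero multipliers show that $X_t\le b$, and the conditional mean of $X_t$ is at least $\frac12\gap_*(x_t)$. The second inequality of Lemma~\ref{lem:m} proves (i).

(ii) Now $J^\top y_t$ lies in the range of $V$. So $\|J^\top y_t\|\le2\sqrt{Z_t\xi_t}$, where $Z_t=\bar L_t\|\Omega^\dagger\|^2$. Since $q\ge\max\{5,d/2\}$, Lemma~\ref{lem:g}(d) gives $\E\|\Omega^\dagger\|^4\le C/d^2$, whence $\E Z_t\le C\ell_d/d$. For $s>0$, Theorems~\ref{thm:res} and~\ref{thm:step} give
\[
\gap(x_t;y_t)\le C_0\big(sZ_t+(2+1/s)\xi_t\big).
\]
The gap is also at most $b$. It is therefore at most $C_0(2+1/s)(\Phi(x_t)-\Phi(x_{t+1}))+X_t$, where now
\[
X_t=\min\{b,\ C_0sZ_t+C_0(2+1/s)dr^2\bar L_t\}.
\]
We telescope and apply the first inequality of Lemma~\ref{lem:m}. With probability at least $1-\delta$, the gaps sum to at most
\[
CC_0\big(sT\ell_d/d+(2+1/s)\Delta\big)+b\log(1/\delta).
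\]
Take $s=\sqrt{d\Delta/(\ell_dT)}$.
\end{proof}

\begin{remark}[Comparison]
With $\kappa=n\ge d$ and $\bar\Phi=\Phi(x_0)$, part (ii) gives the $O(\sqrt{n/(dT)})$ rate of \cite[Theorem~4]{zz}, up to the problem constant $C_0$. It includes the finite-difference error and replaces \eqref{eq:old} by $d\ge2m+2$. An iteration costs at most $2d+1+\log_2(\bar L_t/L_{\min})$ evaluations. With $d=2k$ and $L_{\min}=\ell_d$, part (i) gives an expected total of $O((\kappa+k)\eps^{-2})$.
\end{remark}

\subsection{Evaluation Complexity}
We now remove $k$ from the leading term. From here on $a=\infty$ and $k=\min\{m,n\}$. The parameters of Algorithm~\ref{alg:lazy} are as follows; no effort is made to optimize constants.
\begin{gather*}
\theta=(\eps/\ell)^{1/3},\quad\nu=\eps/\theta,\quad\Sigma=\ell(\kappa+\theta k),\\
\eta=10^{-8}\eps/\Sigma,\quad D=\lceil100(k+\kappa)\rceil,\\
N_{\rm ep}=\Big\lceil\frac{800\Delta}{\eta\eps D}+8\log\frac3\delta\Big\rceil,\quad N_{\rm out}=\Big\lceil\log_2\frac3\delta\Big\rceil,\\
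D'=D+\lceil32\log(9N_{\rm out}/\delta)\rceil,\quad r\le\eps/(100\ell D').
\end{gather*}

\begin{theorem}[Dimension-free complexity]\label{thm:main}
Let $\delta\in(0,1)$, $8\eps\le\min\{\ell,\eps_0\}$, and
\begin{equation}\label{eq:margin}
m\eps\log(2+2B/\eps)\le\bar\Phi-\Phi(x_0).
\end{equation}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:lazy} satisfies $\gap(\hat x;\hat y)\le8\eps$. The number of evaluations is at most
\[
C\Big[\frac{\kappa\ell\Delta}{\eps^2}+\frac{k\ell^{2/3}\Delta}{\eps^{5/3}}+\Big(k+\kappa+\log\frac3\delta\Big)\log\frac3\delta\Big].
\]
\end{theorem}

For any fixed $\bar\Phi>\Phi(x_0)$, condition \eqref{eq:margin} holds for all small $\eps$.

Call $x$ \emph{good} if $\min_{y\in Y}\Psi(x,y)\le2\eps$. Call $G$ \emph{regular at $x$} if the $k$ singular values of $V(x)^\top G$ lie in $[\frac12,\frac32]$ and $\|Q^{1/2}G\|\le\frac32\sqrt\ell$. By Lemma~\ref{lem:g}(a,b) with $u=\sqrt D/4$, the matrix of an epoch is regular at $\bar x$ with probability at least $1-3\exp(-D/32)$. The same holds for $G'$, with $D'$ in place of $D$. For a regular matrix, the factor $\frac r2\sqrt d\,S$ in \eqref{eq:fd} is at most $\eps/2$.

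\begin{proof}
\emph{Step 1: an epoch stays near its starting point.}
Condition on the history before an epoch. We have $D\ge300$ and $\E\|Q^{1/2}G\|_F^2\le\ell\kappa$. So with probability at least $0.989$, $G$ is regular at $\bar x$ and $\|Q^{1/2}G\|_F^2\le100\ell\kappa$. Fix such a $G$.

Write $x_{t+1}-x_t=\eta\chi_tp_t$ with $\chi_t\in\{0,\pm1\}$. Stop the sum of these increments at the end of the epoch, or at the first $t$ with $\|x_t-\bar x\|_Q>\nu/\sqrt\ell$. Until then Lemma~\ref{lem:dir} applies. Split the stopped sum into its conditional means and a martingale. By parts (b) and (a) of that lemma, its expected $Q$-norm is at most
\[
\eta\big(8D\sqrt\ell+42\sqrt{D\ell\kappa}\big)\le13\eta D\sqrt\ell .
\]
Since $\theta D\ell\le101\Sigma$, Markov's inequality bounds the probability of exit by $13\eta D\ell/\nu\le0.01$.

\emph{Step 2: descent at points that are not good.}
Suppose that no exit has occurred and $x_t$ is not good. Let
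\[
\mathcal C(s)=\tfrac2\eps\|W(x_t)J(x_t)s\|^2+\tfrac12\|s\|_Q^2 .
\]
Since $\nu^2/\eps=\ell\theta$, Lemma~\ref{lem:dir}(a) gives $\E\,\mathcal C(p_t)\le900\Sigma$. By Markov's inequality and Lemma~\ref{lem:dir}(c), with probability at least $0.96$,
\[
\mathcal C(p_t)\le9\cdot10^4\Sigma,\qquad|\nabla\Phi_\eps(x_t)^\top p_t|\ge\eps/100 .
\]
Then $\mathcal C(\pm\eta p_t)\le\eta\eps/200\le\eps/2$. By Lemma~\ref{lem:sm}(b), one of the points $x'=x_t\pm\eta p_t$ satisfies $\Phi_\eps(x')\le\Phi_\eps(x_t)-\eta\eps/200$. As $\Phi_\eps(x_t)\le\Phi_\eps(x_0)\le\Phi(x_0)$, the same lemma and \eqref{eq:margin} give $\Phi(x')\le\bar\Phi$. So the iteration lowers $\Phi_\eps$ by at least $\eta\eps/200$. We call any iteration with this decrease \emph{successful}.

\emph{Step 3: half of the iterates are good.}
Let $T=N_{\rm ep}D$. All iterates lie in $\mathcal L$, where $\Phi-\Phi_\eps\le m\eps\log(1+B/\eps)$. By \eqref{eq:margin}, the total decrease of $\Phi_\eps$ is at most $\Delta$. Hence at most $200\Delta/(\eta\eps)\le T/4$ iterations are successful.

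Let $X_i\in[0,1]$ be the fraction of iterations in epoch $i$ that are unsuccessful and start from a point that is not good. By Steps 1 and 2, its conditional mean is at most $0.011+0.01+0.04\le1/16$. Lemma~\ref{lem:m} gives, with probability at least $1-\delta/3$,
\[
\textstyle\sum_iX_i\le N_{\rm ep}/8+\log(3/\delta)\le N_{\rm ep}/4 .
\]
On this event at least $T/2$ of $x_0,\dots,x_{T-1}$ are good.

\emph{Step 4: the output.}
Except with further probability $\delta/3$, some sampled point is good. Except with probability $3N_{\rm out}\exp(-D'/32)\le\delta/3$, every $G'$ is regular at its point. Then \eqref{eq:fd} gives, for all sampled $x$ and all $y\in Y$,
\[
\widehat\Psi\le\tfrac32\Psi+\tfrac\eps2,\qquad\Psi\le2\widehat\Psi+\eps .
\]
So $\widehat\Psi(\hat x,\hat y)\le\frac72\eps$ and $\Psi(\hat x,\hat y)\le8\eps\le\eps_0$, and Theorem~\ref{thm:res} applies.

An epoch uses $2D+4D$ evaluations. The total is $1+6N_{\rm ep}D+2N_{\rm out}D'$, which has the stated order.
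\end{proof}

\begin{remark}[Dependence on the constraints]
Once $\eps\le\ell(\kappa/k)^3$, the first term dominates the second. The constraints enter that term only through the curvature and the initial gap of $\Phi$. For $\kappa=n$ the total has the known order $n\eps^{-2}$. In general it is smaller by a factor of order $n/(\kappa+\theta k)$. Arithmetic and storage still grow with $n$.
\end{remark}

\section{Examples and Lower Bounds}\label{sec:ex}
\subsection{Rejection Sampling Can Require $d=\Omega(n)$}
Take $f=0$, $h(x)=\frac12(\|x\|^2-1)$ and $\|x_0\|^2=\frac32$. The initial level set is the shell $\frac12\le\|x\|^2\le\frac32$, on which the assumptions of \cite{zz} hold.

For a Haar-distributed orthonormal basis $U$, their subproblem at $x_0$ minimizes $\frac L2\|\alpha\|^2$ subject to $\frac14+x_0^\top U\alpha=0$. Its multiplier is $L/(6\beta)$, where $\beta=\|U^\top x_0\|^2/\|x_0\|^2$. Their theorem requires $L>C_\Phi\ge\tau/2$, and their acceptance threshold for the multiplier is at most $\tau$. Acceptance therefore implies $\beta>1/12$.

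By \cite[Lemma~2.2]{dg}, $\mathbb P(\beta\ge sd/n)\le\exp(\frac d2(1-s+\log s))$ for $s>1$. Suppose $d\le n/48$. Then $s=n/(12d)\ge4$ and $1-s+\log s\le-0.4s$, so $p_{\rm acc}\le\exp(-n/60)$. Now \eqref{eq:old} demands $d\ge32n/60$, a contradiction. Thus \cite[Theorem~4]{zz} needs $d>n/48$ here, whatever its parameters. Theorem~\ref{thm:rate}(i) applies with $d=2$.

\subsection{The Threshold $d\ge k$ Is Sharp}
Let $n\ge m$, $f(x)=\frac12(x^{(1)}-1)^2$, $h_i(x)=x^{(i+1)}$ for $1\le i<m$, and $x_0=0$. Superscripts denote coordinates. Take $a=\infty$ and $\bar\Phi=\frac12$. For every $\tau\ge4$ the assumptions hold with $k=m$, $\ell=\kappa=H_f=C_0=1$ and $B=\Delta=\frac12$. So the bound of Theorem~\ref{thm:rate}(i) does not depend on $\tau$.

Now let $d<k$. The two-point estimates are exact. Almost surely, rows $2,\dots,m$ of $G_t$ span $\R^d$, so the first row is a combination of them. If the coefficients are at most $\tau$ in absolute value, then $\alpha=0$ satisfies \eqref{eq:kkt} at $x=0$. For any fixed $T$, the probability that this happens in all $T$ iterations tends to $1$ as $\tau\to\infty$. The averaged gap then equals $1$. Hence, for $d<k$, Algorithm~\ref{alg:el} admits no bound in terms of $n$, $m$, $d$, $\delta$ and the constants above that tends to zero with $T$.

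\subsection{The Leading Term Is Optimal}
The next statement is the quadratic construction of \cite{peng} with affine constraints appended. We include the short proof.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $64\eps^2\le\ell\Delta$, $N=\lfloor\kappa\ell\Delta/(64\eps^2)\rfloor$ and $n\ge N+m-1$. There is a family of problems satisfying Assumptions~\ref{as:s}--\ref{as:cq}, with constants independent of $\eps$ and with $\bar\Phi-\Phi(x_0)=\Delta/2$, for which the following holds. Any randomized algorithm that attains $\gap_*\le\eps$ with probability $2/3$ on each member needs more than $N/8$ evaluations.
\end{theorem}
\begin{proof}
Let $c=64\eps^2/\Delta$ and $\varrho=8\eps/c$, and let $u$ be uniform on the sphere of radius $\varrho$ in $\R^N$. Put $f(x)=\frac c2\|x^{(1:N)}-u\|^2$, $h_i(x)=x^{(N+i)}$ and $x_0=0$. Then $\Phi(x_0)=\Delta/2$, $c\le\ell$ and $cN\le\ell\kappa$. We may take $\bar\Phi=B=\Delta$, $H_f=\sqrt{2\ell\Delta}$, $H_h=\sigma=1$ and $R=0$. Success requires $\|\hat x^{(1:N)}-u\|\le\varrho/8$.

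Fix the random seed of an algorithm that makes at most $N/8$ evaluations. Each evaluation reveals one linear functional of $u$. Let $P$ project onto the span of these functionals. By rotation invariance, applied after each query, $\E\|Pu\|^2\le\varrho^2/8$, and given the answers $(I-P)u$ is uniform on a centered sphere. If that sphere has radius above $\varrho/8$, symmetry bounds the success probability by $1/2$. By Markov's inequality, the remaining case has probability at most $8/63$. Finally, $1/2+8/63<2/3$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lb} show that, for small $\eps$, the worst-case complexity over all ambient dimensions is $\Theta(\kappa\ell\Delta/\eps^2)$, with absolute implied constants.

\section{Conclusion and Future Work}
Elastic random-subspace SQP converges at rate $T^{-1/2}$, from function values alone, as soon as the subspace dimension exceeds the number of nearly active constraints. With subspace reuse, the leading cost under black-box constraints equals the optimal cost without constraints. It remains open whether the term $k\eps^{-5/3}$ can be lowered, whether Algorithm~\ref{alg:lazy} can adapt to unknown $\ell$ and $\kappa$, and how noisy evaluations change these bounds.

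\appendix

\begin{lemma}[Smoothed merit function]\label{lem:sm}
Let $x\in\mathcal L$, $J=J(x)$, $W=W(x)$ and $y^\circ_j=\psi_j'(F_j(x))$, so that $\nabla\Phi_\eps(x)=J^\top y^\circ$.

(a) If $\|v\|_\infty\le\frac12$, then $y=y^\circ-Wv$ lies in $Y$ and $\Gamma_j(x,y)\le2\eps$ for all $j$.

(b) If $\mathcal C(s):=\frac2\eps\|WJs\|^2+\frac12\|s\|_Q^2\le\frac\eps2$, then
\begin{align*}
\Phi_\eps(x+s)&\le\Phi_\eps(x)+\nabla\Phi_\eps(x)^\top s+\mathcal C(s),\\
\Phi(x+s)&\le\Phi_\eps(x+s)+m\eps\log(2+2B/\eps).
\end{align*}
\end{lemma}
\begin{proof}
Let $c_j$ be the midpoint of $Y_j$. Then
\[
\psi_j'(u)=c_j+\frac{|Y_j|}2\frac u{\eps+|u|},\qquad0\le\psi_j''(u)\le\frac\eps{(\eps+|u|)^2}.
\]
In particular, each $\psi_j$ is $C^2$ and $1$-Lipschitz, and $\psi_0(u)=u$.

(a) We have $y_0=1$. For $j\ge1$, $y_j^\circ$ is at distance at least $w_j/2$ from both ends of $Y_j$, so $y_j\in Y_j$. Moreover $\Gamma_j(x,y)\le\frac32w_j|F_j(x)|\le\frac32\eps$.

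(b) From $\|WJs\|\le\eps/2$ we get $|(Js)_j|\le(\eps+|F_j(x)|)/2$ for $j\ge1$. So $\psi_j''\le4w_j^2/\eps$ between $F_j(x)$ and $F_j(x)+(Js)_j$. Taylor's formula on these segments and \eqref{eq:taylor} give the first inequality. For the second, note that $\eps+|F_j(x+s)|\le\frac32(\eps+B)+\frac\eps2\le2(\eps+B)$ for $j\ge1$.
\end{proof}

\begin{lemma}[Corrected direction]\label{lem:dir}
In the setting of Theorem~\ref{thm:main}, let $G$ be regular at $\bar x$ with $\|Q^{1/2}G\|_F^2\le100\ell\kappa$. Let $x\in\mathcal L$ satisfy $\|x-\bar x\|_Q\le\nu/\sqrt\ell$, and write $J=J(x)$, $W=W(x)$. Over the draw of $(z,\zeta)$, the direction $p$ satisfies:

(a) $\E\|p\|_Q^2\le42^2\ell\kappa$ and $\E\|WJp\|^2\le14^2k\nu^2$.

(b) $\|\E[\chi p]\|_Q\le8\sqrt\ell$ for every random variable $\chi$ with $|\chi|\le1$.

(c) If $x$ is not good, then $|\nabla\Phi_\eps(x)^\top p|\ge\eps/100$ with probability at least $0.97$.
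\end{lemma}
\begin{proof}
Write $\hat b=Jz+e$. Since $\|e\|\le\frac r2\|z\|_Q^2$, $\E\|z\|_Q^4\le3(\ell\kappa)^2$ and $\eps\le\nu$,
\begin{equation}\label{eq:e}
(\E\|e\|^2)^{1/2}\le r\ell\kappa\le10^{-4}\nu .
\end{equation}
Let $A=W\widehat A$ and $K=A^\top(AA^\top+\nu^2I)^{-1}$. The solution of \eqref{eq:dir} is $\beta=K(\nu\zeta-W\hat b)$. A singular value decomposition shows that $\|K\|\le1/(2\nu)$ and $\|(I-AK)A\|\le\nu/2$, and that $KA$, $AK$ and $I-AK$ have norm at most $1$.

Put $\bar J=J(\bar x)$, $V=V(\bar x)$ and $\Pi=(V^\top G)^\dagger V^\top$. Then $\|\Pi\|\le2$ and $\bar JG\Pi=\bar J$. Assumption~\ref{as:s} gives $\|J-\bar J\|\le\nu$ and $\|(J-\bar J)G\|\le\frac32\nu$. Also $\|\widehat A-\bar JG\|\le\eps/2$ and $\|W\|\le1$. Hence
\[
WJ=A\Pi+E_1,\qquad WJG=A+E_2,
\]
with $\|E_1\|,\|E_2\|\le2\nu$.

Let $\omega=(z,\zeta)$, and define matrices $M$ and $P$ by $M\omega=K(\nu\zeta-WJz)$ and $P\omega=z+GM\omega$. Then $p=P\omega-GKWe$ and $\|M\|\le\frac12+2+1\le4$. It follows that
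\[
\|Q^{1/2}P\|\le7\sqrt\ell,\qquad\|Q^{1/2}P\|_F\le41\sqrt{\ell\kappa}.
\]
Next,
\[
WJP\omega=(I-AK)(A\Pi+E_1)z+\nu AK\zeta+E_2M\omega,
\]
so $\|WJP\|\le3\nu+\nu+8\nu=12\nu$. As $J$ has rank at most $k$, $\|WJP\|_F\le12\nu\sqrt k$. The remaining part of $p$ satisfies
\[
\|GKWe\|_Q\le\sqrt\ell\,\|e\|/\nu,\qquad\|WJGKWe\|\le2\|e\|.
\]
With \eqref{eq:e}, these bounds prove (a). They also prove (b), because $\|\E[\chi\omega]\|=\sup_{\|u\|=1}\E[\chi u^\top\omega]\le1$.

For (c), let $v=K^\top G^\top\nabla\Phi_\eps(x)$, which does not depend on $\omega$. Then
\[
\nabla\Phi_\eps(x)^\top p=\langle J^\top(y^\circ-Wv),z\rangle+\nu\langle v,\zeta\rangle-\langle v,We\rangle .
\]
The first two terms form a centered Gaussian variable with variance
\[
\varrho^2=\|J^\top(y^\circ-Wv)\|^2+\nu^2\|v\|^2 .
\]
If $\varrho\le\eps$, then $\|v\|\le\theta\le\frac12$, and Lemma~\ref{lem:sm}(a) shows that $x$ is good. So $\varrho>\eps$. The Gaussian part exceeds $\varrho/50$ in absolute value with probability at least $0.98$. The last term is at most $\varrho\|e\|/\nu$ in absolute value, and by \eqref{eq:e} this is at most $\varrho/100$ with probability at least $0.99$.
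\end{proof}

\begin{lemma}[Gaussian matrices]\label{lem:g}
Let $G\in\R^{n\times d}$ and $\Omega\in\R^{k\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Let $q=d-k+1\ge1$ and $u>0$.

(a) For any fixed $M$, $\|MG\|\le\|M\|_F+\|M\|(\sqrt d+u)$ with probability at least $1-\exp(-u^2/2)$.

(b) All $k$ singular values of $\Omega$ are within $\sqrt k+u$ of $\sqrt d$ with probability at least $1-2\exp(-u^2/2)$.

(c) For fixed $v$ with $\|v\|\le1$, $\mathbb P(\|\Omega^\dagger v\|^2>44/q)\le1/4$.

(d) If $k\ge2$, then $\mathbb P(\|\Omega^\dagger\|\ge3u\sqrt d/q)\le u^{-q}$.
\end{lemma}
\begin{proof}
Part (a) follows from \cite[Propositions~10.1 and~10.3]{hmt}, part (b) is \cite[Theorem~II.13]{ds}, and part (d) follows from \cite[Proposition~A.3]{hmt}. For (c), scaling and rotation invariance let us take $v$ to be the first coordinate vector. Then $\|\Omega^\dagger v\|^{-2}$ is the squared distance from the first row of $\Omega$ to the span of the others, which has law $\chi_q^2$. The Chernoff bound gives $\mathbb P(\chi_q^2\le q/44)\le(\exp(1)/44)^{q/2}\le1/4$.
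\end{proof}

\begin{lemma}[Bounded adapted sums]\label{lem:m}
Let $X_t\in[0,b]$ be a finite adapted sequence, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\textstyle\sum_tX_t&\textstyle\le2\sum_t\bar X_t+b\log(1/\delta),\\
\textstyle\sum_t\bar X_t&\textstyle\le2\sum_tX_t+2b\log(1/\delta).
\end{align*}
\end{lemma}
\begin{proof}
On $[0,1]$ we have $\exp(u)\le1+2u$ and $\exp(-u)\le1-u/2$. Hence $\exp(\sum_t(X_t-2\bar X_t)/b)$ and $\exp(\sum_t(\bar X_t/2-X_t)/b)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\end{document}
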